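# Neuron Exclusivity Determines the Security Boundary of Data Reconstruction in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging over a large batch is the standard reason to expect that a gradient hides its training samples from a passive observer. We determine how large the batch must be for a randomly initialized ReLU network with $H$ hidden layers of width $n$, polynomially wider than its input. For Gaussian inputs and two classes, the boundary lies at batch size $n^{\alpha_H+O(1)}$. The exponent $\alpha_H\sim 2H^2/(9\pi^2)$ is explicit, and the $O(1)$ term does not depend on the depth.

The size $n^{\alpha_H}$ is the sharp threshold for the existence of a neuron activated by exactly one sample. Below it, a polynomial-time attack recovers individual inputs, up to scale, to any precision. From five hidden layers on, this includes batches with more samples than the network has parameters. Above $n^{\alpha_H+C}$, no attack approximates any input, even from the exact gradient and with unlimited computation. The attack also works on worst-case data: at depth about $\sqrt{\log M}$, every well-separated batch of $M$ inputs leaks samples at a width that depends only polylogarithmically on $M$.

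## 1 Introduction

In distributed training, participants keep their data and share gradients. Data reconstruction attacks show that the gradient of a small batch can reveal the batch [2, 3]. These attacks weaken as the batch grows, which suggests a simple defense: aggregate over many samples. The known attacks on very large aggregates require a server that tampers with the model [5, 6].

Pan, Zhang, Yan, Zhu and Yang [1] asked why batch size and depth affect leakage, and where the boundary between insecure and secure batches lies. They proposed to count *exclusively activated neurons* (ExANs), the ReLUs activated by exactly one sample of the batch. They gave an attack for batches in which every sample has ExANs in every layer. They also proved that reconstruction is not unique when the first layer has no ExAN and is narrower than both the batch and the input. The remaining exclusivity states were left open.

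These remaining states are the typical ones. For orthogonal inputs, a first-layer neuron is exclusive to a given sample with probability $2^{-M}$, so the attack condition of [1] fails once the batch size $M$ passes about $\log_2 n$. On the other side, non-uniqueness of a batch does not protect its members, since one recovered record is already a breach. We therefore ask: *how large must a batch be before no sample can be reconstructed, and does exclusivity decide this?*

**Our Work.** Deep ReLU layers squeeze all inputs into a narrow cone. A random hyperplane then has a good chance of grazing the batch and cutting off a single point. Depth thus supplies the sample-isolating neurons that a malicious server would otherwise have to plant. We quantify this effect and prove that no other mechanism reaches much further.

**(1) A Sharp Threshold for Exclusivity.** For nearly orthogonal inputs, ExANs exist below batch size $n^{\alpha_H}$ and disappear above it. Below the threshold, a passive attacker can recognize them in the gradient and recover their samples (Theorem 1).

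**(2) Insecurity of Arbitrary Large Batches.** For every separated batch, the width needed for the attack depends on $M$ only through $M^{O(1/H^2)}\log M$ (Theorem 2). The batch may be exponentially large in a power of the width.

**(3) A Matching Secure Boundary.** For Gaussian inputs and two classes, no input can be reconstructed above batch size $n^{\alpha_H+C}$, where $C$ is absolute (Theorem 3). Exclusivity therefore locates the information-theoretic boundary up to one fixed polynomial factor, at every depth.

## 2 Related Work

**Data Reconstruction Attacks.** For a single sample, a row of a layer's gradient is proportional to the layer's input [4]. Pan et al. [1] and Boenisch et al. [7] exploit neurons that isolate one sample of a batch, and [7] reports that this occurs with honest weights too. Shariati and Alambardar Meybodi [8] repeatedly subtract isolated samples and passively recover batches of size up to 128. SPEAR and SPEAR++ [9, 10] combine low rank with ReLU sparsity, and need a batch no larger than the width and the input dimension $d$. Wang, Lee and Lei [11] prove approximate recovery for batches of size $\tilde O(d^{1/4})$. Our goal of recovering some inputs is shared with the active attacks [5, 6], but we leave the model untouched.

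**Privacy from Aggregation.** Using the randomness of other records in place of added noise is the idea of noiseless privacy [12]. Elkordy et al. [13] bound the mutual information between one user and an aggregate. A small average leakage is compatible with a few samples leaking completely, which is the event we must exclude.

**Geometry of Random ReLU Networks.** The contraction of angles with depth is well known [14, 15], as is the tendency of deep neurons to be almost always active or inactive [16]. Our Lemma 1 is a variant of results of Hand and Voroninski [17] and Cocola [18]; see also [19]. We claim no novelty for it. Reading weights from intersections of activation boundaries comes from work on parameter identifiability [20, 21], as does the treatment of rescaling through path products [22]. Our secure boundary uses quantitative forms of these ideas.

## 3 Preliminary

**Fully-Connected Networks with ReLU.** For $x\in\mathbb R^d$ and $H\ge2$, let
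$$h_0(x)=x,\qquad z_\ell(x)=W_\ell h_{\ell-1}(x),\qquad h_\ell(x)=\max(z_\ell(x),0)\in\mathbb R^n\quad(1\le\ell\le H).$$
The logits are $Vh_H(x)\in\mathbb R^K$, with $K\ge2$. There are no biases, and all weights are independent $N(0,2/n)$. We write $\overline G$ for the gradient of the average cross-entropy loss on a batch $\{(x_i,y_i)\}_{i=1}^M$.

**Activation Patterns.** Let $D_\ell(x)=\mathrm{diag}(\mathbf 1\{z_\ell(x)>0\})$, $J_0=I$ and $J_\ell(x)=D_\ell(x)W_\ell J_{\ell-1}(x)$. Then $h_\ell(x)=J_\ell(x)x$, and $J_\ell$ gives the derivative of $h_\ell$ almost everywhere along any segment. Since $n$ linear forms on $\mathbb R^d$ have at most $(n+1)^d$ activation patterns, $J_\ell$ takes at most $(n+1)^{d\ell}$ values.

We write $\hat x=x/|x|$. The letters $c,C$ denote positive absolute constants, and $\varphi,\Phi$ are the standard normal density and distribution function. The standard Gaussian inequalities that we use are in [23].

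**Contraction of Angles.** Define
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \rho_0=0,\quad \rho_\ell=\kappa(\rho_{\ell-1}),\qquad \alpha_H=\frac{\rho_{H-1}}{1-\rho_{H-1}} .$$
The function $\kappa$ is increasing and 1-Lipschitz. The angle map $\psi(\theta)=\arccos\kappa(\cos\theta)$ satisfies $0<\psi(\theta)<\theta$ on $(0,\pi]$, and $\psi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence $1/\psi(\theta)-1/\theta$ lies between two positive constants and tends to $1/(3\pi)$ at zero. For the iterates this gives
$$\frac1\theta+c\ell\le\frac1{\psi^{\circ\ell}(\theta)}\le\frac1\theta+C\ell,\qquad\qquad \alpha_H\sim\frac{2H^2}{9\pi^2}.\tag{1}$$

| $H$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| $\alpha_H$ | 0.47 | 0.98 | 1.53 | 2.13 | 2.79 | 4.24 | 5.89 |

**Lemma 1 (Regularity).** *Let $C_0$ be a large absolute constant, $\varepsilon\le H^{-C_0}$, and $n\ge C\varepsilon^{-2}dH\log n$. With probability at least $1-e^{-c\varepsilon^2n}$, the following hold for all nonzero $x,x'$ and all $\ell\le H$, where $\theta_\ell=\angle(h_\ell(x),h_\ell(x'))$.*

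- *(a) $\|J_\ell(x)^\top J_\ell(x')-I\|\le CH(\theta_0+\varepsilon)$.*
- *(b) $|\cos\theta_\ell-\kappa^{\circ\ell}(\cos\theta_0)|\le CH\varepsilon$.*
- *(c) $c\min(\theta_0,1/H)\le\theta_\ell\le C\min(\theta_0,1/(\ell+1))$.*
- *(d) Given a unit vector within $\eta\le H^{-C_0}$ of $h_{H-1}(x)/|h_{H-1}(x)|$, one can compute $\hat x$ to within $C\eta+2^{-t}$ in $\mathrm{poly}(n,t)$ arithmetic operations.*

We call such a network *regular*. All omitted proofs are in Appendix A.

## 4 Overview of Analytic Framework

**Threat Model.** As in [1], the attacker knows the weights and one average gradient, and changes nothing. The batch is independent of the weights. Reconstructing an input means recovering its direction, which is the input itself for normalized data. Our attack uses only the gradient of $W_H$ and a lower bound on the angles between inputs. It needs neither the labels nor $M$. Our impossibility result allows the attacker the whole gradient, exact real numbers and unlimited computation.

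**Definition 1 (ExAN [1]).** A neuron is an ExAN of sample $i$ if $x_i$ activates it and no other input of the batch does.

A batch is *$\delta$-separated* if its inputs are nonzero and have pairwise angles at least $\delta$. In the *fixed-depth regime*, $H\ge 2$ and $\beta,\varepsilon_0>0$ are fixed, $n\to\infty$, and
$$n^{\varepsilon_0}\le d\le n^{1-\varepsilon_0},\qquad M=n^{\beta+o(1)}.$$
In this regime, "with high probability" means $1-o(1)$ and "negligible" means $n^{-\omega(1)}$. Asymptotic notation may depend on the fixed parameters, while $c$ and $C$ do not.

**Summary of Key Results.** For Gaussian inputs and two classes in the fixed-depth regime, we prove:

- **Insecure Boundary Condition: $\beta<\alpha_H$.** Polynomially many inputs can be recovered in polynomial time.
- **Secure Boundary Condition: $\beta>\alpha_H+C$.** No attack finds even a weak approximation to any input.

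## 5 Reconstruction under Depth-Induced Exclusivity

**Recognizing ExANs from the Gradient.** Let $p_i$ be the softmax output on $x_i$. Row $j$ of the gradient of $W_H$ is
$$\overline G_j=\frac1M\sum_{i:\ z_{H,j}(x_i)>0}\langle V_{:,j},\,p_i-e_{y_i}\rangle\,h_{H-1}(x_i).\tag{2}$$
One feature vector has about half of its entries equal to zero, while a mixture of two has noticeably fewer zeros. This suggests the following algorithm, in which $c_1$ is a small absolute constant.

> **Algorithm 1.** Select every nonzero row $\overline G_j$ with at most $(1/2+c_1\delta)n$ nonzero entries. Take its entrywise absolute value, normalize it, and invert it by Lemma 1(d).

**Proposition 1.** *Let the batch be $\delta$-separated with $\delta\le1/H$, and let $n\ge dH^C\log n$ and $n\ge C\delta^{-2}\log(Mn)$. With probability at least $1-n^{-2}$, Algorithm 1 selects exactly the ExANs of layer $H$. It returns the directions of their samples to within $2^{-t}$ in $\mathrm{poly}(n,t)$ operations. If every gradient entry is observed with relative error at most $\eta\le H^{-C}$, the error grows by at most $C\eta$.*

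*Proof.* We first exclude cancellation in (2). Fix the hidden weights, and suppose that some $x_{i_0}$ activates both neuron $j$ of layer $H$ and neuron $k$ of layer $H-1$. The entry $\overline G_{jk}$ is real analytic in $V$. Take a class $y\ne y_{i_0}$ and $V=s\,e_ye_j^\top$. As $s\to\infty$,
$$\overline G_{jk}/s\to\frac1M\sum_{i:\ z_{H,j}(x_i)>0,\ y_i\ne y}h_{H-1,k}(x_i)>0 .$$
So $\overline G_{jk}\neq0$ for almost every $V$. Almost surely, the support of $\overline G_j$ is therefore the union of the supports of the feature vectors in (2).

Now condition on the first $H-2$ layers. By Lemma 1(c), their outputs have pairwise angles $\theta\ge 4\pi c_1\delta$. A neuron of layer $H-1$ is active on a given input with probability $1/2$. It is active on at least one of two given inputs with probability $1/2+\theta/(2\pi)$. By Hoeffding's inequality and a union bound over inputs and pairs, every single support is below the selection threshold and every union of two is above it.

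A selected row is thus a nonzero multiple of one nonnegative vector $h_{H-1}(x_i)$. Relative errors preserve supports and move the normalized row by at most $2\eta$. Lemma 1(d) finishes the proof. ∎

**The Exclusivity Threshold.** It remains to find out when ExANs exist.

**Theorem 1 (Sharp Threshold for Exclusivity).** *In the fixed-depth regime, suppose that $\max_{i\ne i'}|\langle\hat x_i,\hat x_{i'}\rangle|\to0$. The labels are arbitrary. With high probability:*

1. *If $\beta<\alpha_H$, Algorithm 1 with $\delta=1/H$ recovers $n^{\min(\beta,\,1-\beta/\alpha_H)+o(1)}$ distinct inputs and has no false output.*
2. *If $\beta>\alpha_H$, no layer contains an ExAN.*

Independent Gaussian inputs satisfy the hypothesis with high probability.

*Proof.* Write $\rho=\rho_{H-1}$ and $\alpha=\alpha_H$. Apply Lemma 1 with $\varepsilon=n^{-\varepsilon_0/3}$ and condition on the first $H-1$ layers. The normalized preactivations $Z_1,\dots,Z_M$ of a neuron in layer $H$ are standard Gaussians whose correlations are within some $\eta=o(1)$ of $\rho$. Let $q_i$ be the probability that this neuron is an ExAN of sample $i$.

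Apply Slepian's inequality to $(-Z_1,Z_2,\dots,Z_M)$. It places $q_1$ between its values in the two models
$$Z_1=ag+\sqrt{1-a^2}\,g_1,\qquad Z_i=bg+\sqrt{1-b^2}\,g_i\quad(i\ge2),$$
where $g,g_1,\dots,g_M$ are independent standard Gaussians, $b^2=\rho\mp\eta$ and $ab=\rho\pm\eta$. In either model the probability is
$$\int\varphi(s)\,\Phi(-As)\,\Phi(Bs)^{M-1}\,ds,\qquad A,B\to\sqrt\alpha .\tag{3}$$
Put $s_0=\sqrt{2\log M}/B$. On $[s_0,s_0+1]$ the last factor is at least $1/e$, so (3) is at least $M^{-1-1/\alpha-o(1)}$. For fixed $t\in(0,1)$, the range $s\le(1-t)s_0$ contributes at most $\exp(-M^t)$ for large $M$. The rest contributes at most $M^{-(1-t)^2(1+1/\alpha)+o(1)}$. Hence $q_i=M^{-1-1/\alpha+o(1)}$, uniformly in $i$.

Sample $i$ has an ExAN in layer $H$ with probability $1-(1-q_i)^n\asymp\min(1,nq_i)$. These events are pairwise negatively correlated, since $1-q_i-q_{i'}\le(1-q_i)(1-q_{i'})$. Their expected number is $n^{\min(\beta,1-\beta/\alpha)+o(1)}$. Chebyshev's inequality and Proposition 1 give part 1.

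For part 2, split the batch into two fixed halves. An ExAN is inactive on one whole half. In every layer the correlations are at most $\rho+o(1)$. By Slepian's inequality and the same estimate, a neuron is an ExAN with probability at most
$$2\int\varphi(s)\Phi(Bs)^{\lfloor M/2\rfloor}ds\le M^{-1/\alpha+o(1)}.$$
A union bound over the $Hn$ neurons completes the proof. ∎

**Extension to Arbitrary Batches.** Without near-orthogonality, many inputs might cross a hyperplane almost together. The following Gaussian analogue of the isolation lemma [24] shows that this is unlikely.

**Lemma 2.** *Let $p_1,\dots,p_M$, with $M\ge 2$, have pairwise distances at least $\delta$. Let $g$ be a standard Gaussian vector, and put $\omega=\mathbb E\max_i g\cdot p_i$. The gap between the two largest values $g\cdot p_i$ is at most $t$ with probability at most $2\pi t\omega/\delta^2$.*

*Proof.* Let $m(g)=\max_i g\cdot p_i$, let $g'$ be an independent copy of $g$, and put $r=\sqrt{2\pi}\,t/\delta$. The quantity $X(g)=\mathbb E_{g'}m(g+rg')-m(g)$ is nonnegative by convexity. Its mean is $(\sqrt{1+r^2}-1)\omega\le r^2\omega/2$. If $p,p'$ are the two leading points for $g$, then
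$$X(g)\ge\mathbb E_{g'}\big(rg'\cdot(p'-p)-\mathrm{gap}\big)_+\ge \frac{r\delta}{\sqrt{2\pi}}-\frac{\mathrm{gap}}2 .$$
So $\mathrm{gap}\le t$ implies $X\ge t/2$, and Markov's inequality applies. ∎

**Theorem 2 (Reconstruction from Arbitrary Batches).** *Let $H\ge3$ and $\delta\le1/H$. Take any $\delta$-separated batch of size $M\ge2$ with any labels, and an integer $1\le k\le1+\frac14M^{c(\delta H)^2}$. Suppose that*
$$n\ge dH^C\log n\qquad\text{and}\qquad n\ge C\delta^{-2}M^{C/H^2}\big(k+\log(Mn)\big).$$
*With probability at least $1-1/n$, Algorithm 1 recovers at least $k$ distinct inputs and has no false output.*

*Proof.* Condition on regular first $H-1$ layers, and let $a_i$ be the normalized vector $h_{H-1}(x_i)$. By Lemma 1 and $\psi^{\circ2}(\pi)<1.25$, the pairwise angles of the $a_i$ lie between $c\delta$ and $\min(C/H,1.3)$. Put
$$p_i=a_i/\langle a_i,a_1\rangle-a_1\in a_1^\perp .$$
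Then $p_1=0$ and $|p_i|\le C/H$. Also $|p_i-p_{i'}|\ge|a_i-a_{i'}|\ge c\delta$, because projection onto the unit ball is 1-Lipschitz.

Up to scale, a row of $W_H$ is $g-g_0a_1$, where $g$ is standard Gaussian in $a_1^\perp$ and $g_0$ is an independent standard Gaussian. The neuron is active on $x_i$ exactly when $g\cdot p_i>g_0$. It is therefore an ExAN whenever $g_0$ falls between the two largest values $g\cdot p_i$.

The Gaussian maximal inequality and Sudakov's inequality give
$$c\delta\sqrt{\log M}\le\omega\le\bar\omega:=1+C\sqrt{\log M}/H.$$
Put $t=c'\delta^2/\bar\omega$ for a small absolute $c'$, and fix a set $S$ of at most $k-1$ samples. Each of the following events has probability at most $1/4$.

- *The maximum exceeds $4\bar\omega$.* The maximum is nonnegative, so Markov's inequality applies.
- *The gap is at most $t$.* This is Lemma 2.
- *The maximizer is in $S$.* Index $i$ is the maximizer only if $\max_{i'}g\cdot(p_{i'}-p_i)\le0$. This variable has mean $\omega$ and is $(C/H)$-Lipschitz in $g$. So each index has probability at most $e^{-cH^2\omega^2}\le M^{-c(\delta H)^2}$.

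Outside these events, $g_0$ lies within $t$ below the maximum with probability at least $t\varphi(4\bar\omega)$. Hence each neuron is an ExAN of a sample outside $S$ with probability at least
$$\tfrac14\,t\,\varphi(4\bar\omega)\ge c\,\delta^2M^{-C/H^2}.$$
Reveal the $n$ neurons one at a time, taking for $S$ the samples found so far. A Chernoff bound gives $k$ distinct samples with probability at least $1-n^{-2}$, and Proposition 1 recovers them. ∎

For example, take $H=\max(3,\lceil\sqrt{\log M}\rceil)$ and $\delta=1/H$. Then every $\delta$-separated batch leaks a sample as soon as $n/\log n\ge Cd(\log 2M)^{C}$.

## 6 Privacy beyond the Exclusivity Threshold

**Impossibility Results.** The disappearance of ExANs defeats Algorithm 1. A fixed polynomial factor later, every attack fails.

**Theorem 3 (Impossibility of Reconstruction).** *There is an absolute constant $C$ with the following property. In the fixed-depth regime, let $K=2$ and $\beta>\alpha_H+C$. Let the samples be i.i.d., with $x_i\sim N(0,I_d/d)$ and with labels given by any deterministic or random rule that depends only on $\hat x_i$. With high probability over the weights, every attack that maps $\overline G$ to a list $L$ of at most $n$ unit vectors satisfies*
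$$\Pr\Big[\exists i\le M,\ \exists u\in L:\ \langle u,\hat x_i\rangle\ge\frac{\log n}{\sqrt d}\Big]\le n^{-1+o(1)} .$$

For comparison, a blind guess already has correlation of order $\sqrt{(\log n)/d}$ with some input.

The proof hides a sample's gradient in the fluctuations of the others. The obstacle is that an *edge* between two rarely active neurons can be used far more rarely than either neuron, so the other samples may not cover it. We show that each sample meets at most one such edge. The one number that this edge reveals does not locate the sample.

**Frozen Neurons and Exceptional Edges.** Let $v=V_1-V_2$ be the difference of the rows of $V$. Put $f(x)=v\cdot h_H(x)$ and $F(x)=\nabla_{(W,v)}f(x)$. The coordinates of $F$ are indexed by the edges of a network with one output node. With labels in $\{0,1\}$, a sample's gradient is a fixed linear image of
$$t\,F(\hat x),\qquad t=|x|\Big(\frac1{1+e^{-|x|f(\hat x)}}-y\Big).\tag{4}$$
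For a neuron $u$, let $h_u(x)$ be its output, and let $s_u(x)=\partial f/\partial h_u$ be its backpropagated signal.

Let $\bar e_\ell$ be the direction of $\mathbb E\,h_\ell(x)$ for Gaussian $x$, or a fixed unit vector if this mean vanishes. For a neuron $u$ in layer $\ell$ with weight row $\sqrt{2/n}\,g_u$, define
$$\mu_u=g_u\cdot\bar e_{\ell-1},\qquad \mathrm{cost}(u)=\frac{\alpha_\ell\,\mu_u^2}{2\log n}.$$
Input and output nodes have cost zero, and costs add over sets. The meaning of the cost is that $u$ takes its less common state on about an $n^{-\mathrm{cost}(u)}$ fraction of inputs. The $\mu_u$ are independent standard Gaussians, so with high probability every cost is at most $\alpha_H+o(1)$.

Fix a budget $b\ge\alpha_H+11$.

- A neuron is *frozen* if its cost is at least 10. A frozen neuron is *on* if $\mu_u>0$, and *off* otherwise. An input *flips* it by putting it in the opposite state.
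- An edge is *expensive* if its endpoints have total cost above $b$. Both endpoints are then frozen.
- An expensive edge $e=(k\to j)$ is *exceptional* if $k$ is off and, in addition, $j$ is off or lies in layer $H$. An input *triggers* $e$ if it flips both $k$ and $j$.

For exceptional $e$, put $F^\#_e(x)=\pm s_j(x)h_k(x)$ if $x$ triggers $e$, with the plus sign when $j$ is off. Otherwise put $F_e^\#(x)=0$. Then
$$F_e=F_e^\#\quad\text{if $j$ is off},\qquad F_e=v_jh_k+F_e^\#\quad\text{if $j$ is on}.\tag{5}$$
Let $\Omega$ be the cone of inputs that trigger no exceptional edge. Let $\Sigma=\mathbb E[\mathbf 1_\Omega FF^\top]$ under the uniform measure on the unit sphere.

**Proposition 2.** *There is an absolute constant $C_1$ such that, in the fixed-depth regime and for fixed $b\ge\alpha_H+11$, the following hold with high probability.*

*(a) There are vectors $T_e$, depending only on the weights, such that for every unit $x$ and every parameter vector $\Theta$,*
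$$\Big\langle\Theta,\ F(x)-\sum_{e\text{ exceptional}}F^\#_e(x)\,T_e\Big\rangle^2\le n^{b+C_1}\,\Theta^\top\Sigma\,\Theta .$$

*(b) The unit vectors that trigger two or more exceptional edges have measure at most $n^{\alpha_H-2b+4}$.*

*(c) Outside a set of unit vectors of measure at most $n^{-\beta-1}$, every triggered edge has $n^{-2\beta-9}\le|F_e^\#(x)|\le n$. Moreover, $\sup_{|x|=1}|f(x)|=o(1)$.*

**Lemma 3.** *Fix an integer $m\ge2$. Let $\zeta\in\mathbb R^N$ have independent coordinates with density proportional to $(1-\zeta_i^2)_+^m$. For $|\Delta|\le1/4$ and any Borel set $E$, with $q=\Pr[\zeta\in E]$,*
$$\Pr[\zeta+\Delta\in E]\le q+O_m\big(|\Delta|\sqrt q+|\Delta|^{m+1}\big).$$

*Proof of Theorem 3.* Take $C=2C_1+17$, $b=\beta-C_1-6$ and $m=\lceil\beta\rceil+2$. Fix weights satisfying Proposition 2. By symmetry and a union bound, it suffices to show that the attack succeeds on sample 1 with probability $O(n^{-\beta-1})$. By (4), we may give the attacker $\sum_it_iF(\hat x_i)$.

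**(1) The other samples supply noise.** Condition on $\hat x_i$ and $y_i$. The norm $|x_i|$ is independent of both. Its density is at most $C\sqrt d$ everywhere and at least $c$ on $[1-1/d,1]$. For $|x_i|\in[1/2,2]$, the derivative of $t_i$ with respect to $|x_i|$ has absolute value in $[1/4,1]$, since $f=o(1)$. So the law of $t_i$ dominates a constant multiple of Lebesgue measure on an interval of length $1/(4d)$.

We can therefore generate $t_i$ as a mixture. With a fixed probability $\Omega(1/d)$, independently of $(\hat x_i,y_i)$, we *mark* $i$ and put $t_i=t_i^0+\zeta_i/(8d)$. Here $t_i^0$ depends on $(\hat x_i,y_i)$, and $\zeta_i$ is as in Lemma 3.

Let $\mathcal I$ be the set of marked $i\ge2$ with $\hat x_i\in\Omega$, and put $S=\sum_{i\in\mathcal I}F(\hat x_i)F(\hat x_i)^\top$. Then $\mathbb ES=N\Sigma$ with $N$ of order $M/d$. On $\Omega$, Proposition 2(a) gives $F^\top\Sigma^+F\le n^{b+C_1}$.

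The matrix Chernoff bound [25] says that a sum of independent positive semidefinite matrices of norm at most $\Lambda$, with mean $NI$, has an eigenvalue below $N/2$ with probability at most $\dim\cdot\,e^{-N/(8\Lambda)}$. Applied after whitening on the range of $\Sigma$, it gives $S\succeq N\Sigma/2$ except with negligible probability. From now on, condition on all the randomness of samples $2,\dots,M$ other than $(\zeta_i)_{i\in\mathcal I}$.

**(2) The noise absorbs all but the exceptional part.** Write
$$t_1F(\hat x_1)=X+Y,\qquad Y=\sum_et_1F_e^\#(\hat x_1)T_e.$$
If $|x_1|\le2$, Proposition 2(a) shows that $X$ lies in the range of $\Sigma$ and that $X^\top\Sigma^+X\le4n^{b+C_1}$. Put $\Delta_i=8d\,F(\hat x_i)^\top S^+X$. Then
$$\sum_{i\in\mathcal I}\frac{\Delta_i}{8d}F(\hat x_i)=X,\qquad|\Delta|^2=64d^2X^\top S^+X=O\Big(\frac{d^3n^{b+C_1}}M\Big)\le n^{-2}.$$
So adding $X$ to the gradient is the same as shifting $\zeta$ by $\Delta$.

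Let $q(x_1,y_1)$ be the attack's success probability when the contribution of sample 1 is replaced by $Y$. By Lemma 3, its true success probability given $(x_1,y_1)$ is at most $2\sqrt{q(x_1,y_1)}+O(n^{-\beta-2})$.

**(3) The exceptional part does not locate the sample.** Call sample 1 *ordinary* if $|x_1|\in[1/2,2]$ and $\hat x_1$ avoids the sets in Proposition 2(b) and (c). Our constants give $\alpha_H-2b+4\le-\beta-1$. So the sample is ordinary except with probability $O(n^{-\beta-1})$.

For an ordinary sample, either $Y=0$, or $Y=\tau T_e$ for one edge $e$ and a number $|\tau|\le2n$. In the second case, given $(\hat x_1,y_1)$, the law of $\tau$ restricted to $|x_1|\in[1/2,2]$ has density at most $n^{2\beta+10}$.

Fix $\zeta$ and the attack's coins. The output list now depends only on $Y$. A fixed list succeeds on a set of directions of measure at most $ne^{-(\log n)^2/2}$. Summing over at most $n^3$ edges and integrating over $\tau$ gives
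$$\mathbb E\big[\mathbf 1_{\text{ordinary}}\,q(x_1,y_1)\big]\le\big(1+n^3\cdot4n\cdot n^{2\beta+10}\big)\,n\,e^{-(\log n)^2/2}.$$
This is negligible. Step (2) and Jensen's inequality finish the proof. ∎

## 7 Discussions

**On the Remaining Exclusivity States.** For $H\ge4$ and $1<\beta<\alpha_H$, a Gaussian batch is larger than every layer. Its first layer has no ExAN, by the argument for Theorem 1(2) with correlations $o(1)$. It still leaks polynomially many samples. In networks wider than their input, security is therefore governed by exclusivity in the *last* hidden layer.

**Reconstruction vs. Indistinguishability.** If $\beta>2\alpha_H+C$, no edge is expensive and $Y=0$ in the proof above. Lemma 3 then shows that replacing one record of norm at most 2 by any other such record changes the law of $\overline G$ by $O(1/n)$ in total variation. The analysis of exceptional edges is what lowers the exponent from $2\alpha_H$ to $\alpha_H$ for reconstruction.

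**Limitation & Future Directions.** The constant $C$ is large and not optimized, and the window $\alpha_H\le\beta\le\alpha_H+C$ remains open. The exponents are asymptotic, and we report no experiments. All results concern one gradient of a bias-free network at initialization, wider than its input and without normalization layers. The attack tolerates relative rounding errors, but we make no claim under additive noise. The secure boundary is proved only for Gaussian inputs and two classes.

## 8 Conclusion

For deep ReLU networks at initialization, the batch size needed to protect every Gaussian sample is $n^{\alpha_H+O(1)}$, with $\alpha_H$ quadratic in the depth. Up to a fixed polynomial factor, this is the size at which the last exclusively activated neuron disappears. Neuron exclusivity thus describes the security boundary itself, and an honest deep model can expose individual records in aggregates far larger than the model.

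## References

[1] X. Pan, M. Zhang, Y. Yan, J. Zhu, M. Yang. Exploring the security boundary of data reconstruction via neuron exclusivity analysis. USENIX Security 2022; arXiv:2010.13356.

[2] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS 2019.

[3] J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients: how easy is it to break privacy in federated learning? NeurIPS 2020.

[4] L. T. Phong et al. Privacy-preserving deep learning via additively homomorphic encryption. IEEE TIFS, 2018.

[5] L. Fowl et al. Robbing the Fed: directly obtaining private data in federated learning with modified models. ICLR 2022.

[6] Y. Wen et al. Fishing for user data in large-batch federated learning via gradient magnification. ICML 2022.

[7] F. Boenisch et al. When the curious abandon honesty: federated learning is not private. arXiv:2112.02918.

[8] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.

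[9] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: exact gradient inversion of batches in federated learning. arXiv:2403.03945.

[10] A. Bakarsky, D. I. Dimitrov, M. Baader, M. Vechev. SPEAR++: scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200.

[11] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS 2023.

[12] R. Bhaskar et al. Noiseless database privacy. ASIACRYPT 2011.

[13] A. R. Elkordy et al. How much privacy does federated learning with secure aggregation guarantee? PoPETs 2023.

[14] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[15] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML 2019.

[16] D. Balduzzi et al. The shattered gradients problem. arXiv:1702.08591.

[17] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. IEEE Trans. Inf. Theory 66(1).

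[18] J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.

[19] S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.

[20] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML 2020.

[21] J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. arXiv:2306.06179.

[22] P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Omitted Proofs for Analytic Results

### A.1 Proof of Lemma 1

For a standard Gaussian vector $g$, put $Q(a,a')=2\,\mathbb E[\mathbf 1\{g\cdot a>0,\ g\cdot a'>0\}\,gg^\top]$. If $\angle(a,a')=\theta$, a two-dimensional calculation [17] gives
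$$\|Q(a,a')-I\|\le\theta,\qquad Q(a,a')a'=(1-\theta/\pi)\,a'+\tfrac{\sin\theta}{\pi}|a'|\,\hat a .\tag{6}$$
In particular, $a^\top Q(a,a')a'=|a||a'|\kappa(\cos\theta)$. We claim that for all $\ell,x,x'$, with $a=h_{\ell-1}(x)$ and $a'=h_{\ell-1}(x')$,
$$\big\|J_\ell(x)^\top J_\ell(x')-J_{\ell-1}(x)^\top Q(a,a')J_{\ell-1}(x')\big\|\le\varepsilon\|J_{\ell-1}(x)\|\,\|J_{\ell-1}(x')\|.\tag{7}$$
This is trivial if $a$ or $a'$ is zero.

Condition on the earlier layers. The ranges of $J_{\ell-1}(x)$ and $J_{\ell-1}(x')$ span one of at most $(n+1)^{2dH}$ subspaces $E$, each of dimension at most $2d$. On $E$, the rows of $W_\ell$ are $\sqrt{2/n}\,g_j$ with $g_j$ standard Gaussian. Let $a_0,a_0'$ be the points nearest to $\hat a,\hat a'$ in a $(1/n)$-net of the unit sphere of $E$. The quadratic form $W_\ell^\top D_\ell(x)D_\ell(x')W_\ell$ on $E$ lies between the two matrices
$$\frac2n\sum_j\mathbf 1\{g_j\cdot a_0>\pm|g_j|/n,\ \ g_j\cdot a_0'>\pm|g_j|/n\}\,g_jg_j^\top .$$
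Their means bracket $Q(a,a')$ on $E$. By Cauchy–Schwarz, the means differ by at most $C(\sqrt d/n)^{1/2}\le\varepsilon/2$. By Bernstein's inequality and a $1/4$-net, each matrix is within $\varepsilon/2$ of its mean except with probability $2\cdot9^{2d}e^{-c\varepsilon^2n}$. A union bound over the $e^{CdH\log n}$ choices proves (7). The rest is deterministic.

**Parts (a) and (b).** Taking $x=x'$ in (7) gives $\|J_\ell^\top J_\ell-I\|\le2H\varepsilon$. Thus $h_\ell$ nearly preserves norms and is 2-Lipschitz, so $\theta_\ell\le C\theta_0$. Summing (7) over the layers and using (6) gives (a). Also $\cos\theta_\ell=\kappa(\cos\theta_{\ell-1})+O(\varepsilon)$, which gives (b).

**Part (c).** By (b), $|\theta_\ell-\psi^{\circ\ell}(\theta_0)|\le C\sqrt{H\varepsilon}$. With (1), this completes the upper bound. Integrating (a) along a segment gives a constant $c_2$ such that
$$\big|J_\ell(x)^\top(h_\ell(x')-h_\ell(x))-(x'-x)\big|\le\tfrac14|x'-x|\quad\text{if }\angle(x,x')\le c_2/H.\tag{8}$$
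If $\theta_0\ge c_2/H$, the lower bound follows from (1). Otherwise, (8) gives
$$|s\,h_\ell(x')-h_\ell(x)|\ge c|sx'-x|\ge c|x|\sin\theta_0\qquad\text{for every }s>0.$$
Minimizing over $s$ yields $\theta_\ell\ge c\theta_0$.

**Part (d).** Let $|x|=1$, write $h=h_{H-1}$ and $J=J_{H-1}$, and let $\bar h$ be the given vector. One of $u=\pm e_1$ has angle at most $\pi/2$ with $x$. Let $\Pi$ be the projection onto $u^\perp$, and let the $\theta_\ell$ be the angles for the pair $u,x$. Since $\Pi J_{\ell-1}(u)^\top h_{\ell-1}(u)=O(H\varepsilon)$, equations (6) and (7) give
$$\Pi J_\ell(u)^\top h_\ell(x)=(1-\theta_{\ell-1}/\pi)\,\Pi J_{\ell-1}(u)^\top h_{\ell-1}(x)+O(H\varepsilon).$$
We have $\theta_\ell\le\min(\pi/2,C/(\ell+1))$. So the product of these factors is at least $H^{-C}$, with $C$ independent of $C_0$. It follows that $x$ is within $H^{C}(\varepsilon+\eta)$ of $\mathrm{span}(u,J(u)^\top\bar h)$.

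For both signs of $u$, take a $(c_3/H)$-net of the unit vectors in this span, with $c_3$ small. This gives $O(H)$ candidates. Choose the candidate $x^0$ minimizing $\angle(h(x^0),\bar h)$. For $C_0$ large, part (c) gives $\angle(x^0,x)\le Cc_3/H$. Hence $x^0$ is within $c_2/(4H)$ of $x^*=x/|h(x)|$.

Now iterate $x^{t+1}=x^t+J(x^t)^\top(\bar h-h(x^t))$. By (8), $|x^{t+1}-x^*|\le\frac14|x^t-x^*|+2\eta$, and the iterates stay in that ball. Output the normalized iterate. ∎

### A.2 Proof of Proposition 2

Let $\gamma=N(0,I_d)$. For a neuron $u$ in layer $\ell$, put $Z_u(x)=g_u\cdot h_{\ell-1}(x)/\sqrt d$. This is $\sqrt{n/(2d)}$ times its preactivation $z_u(x)$. We write $\nabla Z_u(x)=J_{\ell-1}(x)^\top g_u/\sqrt d$, and $w_{kj}$ for the weight of the edge $k\to j$. Call $u$ *balanced* if $|\mu_u|\le1$; its cost is then $o(1)$.

**Step 1: Properties of the weights.** The following hold with high probability.

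**(P1)** The network is regular with $\varepsilon=n^{-\varepsilon_0/3}$. Every $W_\ell$ and $v$ has norm at most 4, and every edge weight has absolute value in $[n^{-3},1]$.

**(P2)** All $\mu_u^2\le(2+o(1))\log n$. Each layer has at least $n/2$ balanced neurons and at most $n^{1-c'}$ frozen neurons, where $c'>0$ depends on $H$.

**(P3)** For $\ell\ge2$, every submatrix of $W_\ell$ or $W_\ell^\top$ with at least $n/2$ rows and at most $n^{1-c'}$ columns has least singular value at least $c$.

Indeed, for fixed rows, a fixed unit vector has image shorter than $t$ with probability at most $(Ct)^{n/2}$. For a small constant $t$, take a union bound over $2^n$ row sets and the $e^{o(n)}$ points of a $(t/8)$-net of the sparse unit vectors.

**(P4)** For all $u,x,x'$,
$$|\nabla Z_u(x)|=O(\sqrt{\log n}),\qquad |\nabla Z_u(x)-\nabla Z_u(x')|\le O(\sqrt{\log n})\,\|J_{\ell-1}(x)-J_{\ell-1}(x')\|.$$

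This is a union bound over the values of $J_{\ell-1}$, which are independent of $g_u$. The same argument for $v$ gives $\sup_{|x|=1}|f|=O(\sqrt{d\log n/n})=o(1)$.

**(P5)** Outside a $\gamma$-negligible set of $x$, we have $|\langle\nabla Z_u,\nabla Z_{u'}\rangle-\mathbf 1\{u=u'\}|\le0.01$ and $|\partial h_H/\partial h_u|\ge1/2$ for all $u,u'$.

To see this, fix $x$. Given the earlier neurons, $\nabla Z_u$ is Gaussian with covariance $(I+o(1))/d$. Each later layer multiplies the squared norm of $\partial h_\ell/\partial h_u$ by an average of $n$ conditionally independent subexponential variables of mean 1. So on the regular event the failure probability at $x$ is negligible. Fubini's theorem and Markov's inequality give (P5).

**Step 2: Probabilities of rare states.** Generate $g_u$ as $\mu_u\bar e_{\ell-1}+g_u^\perp$, where all the $\mu_u$ are drawn first and $g_u^\perp$ is a fresh standard Gaussian in $\bar e_{\ell-1}^\perp$. Condition on values of the $\mu_u$ satisfying (P2).

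Suppose the first $\ell$ layers are regular, and let $x,x'\sim\gamma$ be independent. Except with negligible probability,
$$\frac{|h_\ell(x)|^2}d=1+o(1),\qquad\frac{\langle h_\ell(x),h_\ell(x')\rangle}d=\rho_\ell+o(1),\qquad\frac{\langle h_\ell(x),\bar e_\ell\rangle}{\sqrt d}=\sqrt{\rho_\ell}+o(1).$$
The first two relations follow from Lemma 1. The third follows from Lipschitz concentration, since $|\mathbb Eh_\ell|^2=\mathbb E\langle h_\ell(x),h_\ell(x')\rangle$. Call such points and pairs *typical*.

Given the earlier layers, the variables $Z_u(x)$ of layer $\ell$ at a typical $x$ are independent Gaussians. They have means $(\sqrt{\rho_{\ell-1}}+o(1))\mu_u$ and variance $1-\rho_{\ell-1}+o(1)$. For a typical pair, $Z_u(x)$ and $Z_u(x')$ have correlation $o(1)$. Therefore:

- the density of $Z_u(x)$ on $[-1,1]$ is $n^{-\mathrm{cost}(u)+o(1)}$;
- the joint density of $Z_u(x),Z_u(x')$ on $[-1,1]^2$ is $n^{-2\,\mathrm{cost}(u)+o(1)}$;
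- a frozen $u$ is flipped with probability at most $n^{-\mathrm{cost}(u)+o(1)}$.

Revealing the layers in order shows that the upper bounds multiply over distinct neurons.

An input that triggers two exceptional edges flips both endpoints of one and a further endpoint of the other. These three neurons have total cost at least $2b-\alpha_H-o(1)$. Summing over triples and applying Markov's inequality proves **part (b)**. The same argument gives $\gamma(\Omega)=1-o(1)$.

Next, $s_u=v\cdot\partial h_H/\partial h_u$, and $v$ is independent of the hidden layers. At a point satisfying (P5),
$$\Pr\nolimits_v[\,|s_u(x)|<t\,]\le Ct\sqrt n.\tag{9}$$
So the set where some $|Z_u|$ or $|s_u|$ is below $n^{-\beta-4}$ has expected measure at most $n^{-\beta-2}$. Markov's inequality and homogeneity give the lower bound in **part (c)**. The upper bound follows from (P1), and the bound on $f$ from (P4).

**Step 3: Activation boundaries cross often enough.** Put $r=n^{-12}$. For a set $U$ of at most four neurons, call $x$ a *crossing point* if:

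- $|Z_u(x)|\le r$ and $|s_u(x)|\ge n^{-10}$ for all $u\in U$;
- every $u\notin U$ has $|Z_u(x)|>n^{-10}$ and is not flipped;
- the inequalities of (P5) hold at $x$.

We prove that with high probability, for every such $U$,
$$\gamma(\text{crossing points of }U)\ge r^{|U|}\,n^{-\mathrm{cost}(U)-o(1)}.\tag{10}$$

*A coarse bound.* Put $R=d^{-1/3}$, and process the neurons of $U$ in order of layer. Let $A$ be the set where the neurons already processed have $|Z|\le2R$. Inductively, $\gamma(A)\ge n^{-O(1)}$. For the next neuron $u$, regard $Y=\gamma(A\cap\{|Z_u|\le R\})$ as a function of $g_u^\perp$. Step 2 gives
$$\mathbb EY=R\,\gamma(A)\,n^{-\mathrm{cost}(u)+o(1)},\qquad\mathbb EY^2\le n^{o(1)}(\mathbb EY)^2 .$$
By the Paley–Zygmund inequality, $\{Y\ge\mathbb EY/2\}$ has Gaussian measure $n^{-o(1)}$. By Gaussian concentration, except with negligible probability, $g_u^\perp$ is within distance $\log n$ of some $g'$ in this set.

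The function $x\mapsto(g_u^\perp-g')\cdot h_{\ell-1}(x)/\sqrt d$ has $\gamma$-mean zero and Lipschitz constant at most $2\log n/\sqrt d$. It exceeds $R$ in absolute value only on a negligible set. Hence $\gamma(A\cap\{|Z_u|\le2R\})\ge\mathbb EY/3$. After a union bound over $U$,
$$\gamma\{|Z_u|\le2R\text{ for all }u\in U\}\ge R^{|U|}n^{-\mathrm{cost}(U)-o(1)}.\tag{11}$$

*From scale $R$ to scale $r$.* Put $\tau=d^{-1/4}$ and $x_1=\sqrt{1-\tau^2}\,x_0+\tau\xi$, with $x_0,\xi\sim\gamma$ independent. Let $Z_U=(Z_u)_{u\in U}$, and let $B$ have rows $\nabla Z_u(x_0)$, $u\in U$. Let $\mathcal E$ be the event that

- (P5) holds at $x_0$,
- $|x_0|,|\xi|\in[\sqrt d/2,2\sqrt d]$ and $|B\xi|\le\log n$, and
- $|Z_u(x_1)|\le2R$ for all $u\in U$.

The first two conditions fail with negligible probability, so $\Pr[\mathcal E]$ obeys the lower bound in (11).

On $\mathcal E$, every point $x_1+B^\top p$ with $|p|\le10R$ is within angle $C\tau$ of $x_0$. By Lemma 1(a) and (P4), the gradients of $Z_U$ there differ from $B$ by $o(1)$. Thus $p\mapsto p-Z_U(x_1+B^\top p)$ is $\frac12$-Lipschitz on this ball, with norm at most $4R$ at the origin. It has a fixed point of norm at most $8R$. Within distance $r/2$ of that point, $|Z_U(x_1+B^\top p)|\le r$.

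For fixed $x_0$ and $p$, substitute $\xi'=\xi+B^\top p/\tau$. On $\mathcal E$, the ratio of the Gaussian densities at $\xi$ and $\xi'$ is
$$\exp\big(\langle B\xi,p\rangle/\tau+|B^\top p|^2/(2\tau^2)\big)\le2.$$
Therefore
$$c\,r^{|U|}\Pr[\mathcal E]\le\int_{|p|\le10R}\Pr\big[\mathcal E,\ |Z_U(x_1+B^\top p)|\le r\big]\,dp\le CR^{|U|}\,\gamma\{|Z_U|\le r\}.$$
So $\gamma\{|Z_U|\le r\}\ge r^{|U|}n^{-\mathrm{cost}(U)-o(1)}$.

*Removing degenerate points.* By Step 2, the part of this set that violates the second crossing condition has expected measure at most $r^{|U|}n^{-\mathrm{cost}(U)-9+o(1)}$. By Markov's inequality and a union bound over the $O(n^4)$ sets $U$, its measure is always at most $r^{|U|}n^{-\mathrm{cost}(U)-4}$. The third condition removes a negligible set. By (9), the condition on $s_u$ removes more than half of the remainder with probability $O(n^{-9})$. Another union bound proves (10).

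**Step 4: Local tests.** All that follows is deterministic, apart from one bound on $f$ in Step 6. Fix $\Theta$, and put
$$\dot f=\langle\Theta,F\rangle,\qquad \|\dot f\|^2=\mathbb E_\gamma[\mathbf 1_\Omega\dot f^2]=d\,\Theta^\top\Sigma\Theta.$$
Call a quantity *small* if its absolute value is at most $n^{b/2+C}\|\dot f\|$. We enlarge $C$ a number of times that does not depend on $H$.

Let $\lambda_e=\Theta_e/w_e$. For an assignment $D$ of 0/1 gates to the neurons, define $\Gamma(D)\in\mathbb R^d$ by
$$\Gamma_p(D)=\sum_{\text{paths }\pi\text{ from input }p\text{ to the output}}\Big(\sum_{e\in\pi}\lambda_e\Big)\prod_{e\in\pi}w_e\prod_{u\in\pi}D_u .$$
Then $\dot f(x)=\Gamma(D(x))\cdot x$.

Suppose that $U$ lies in three consecutive layers, contains no expensive edge, and has cost at most $b+1$. For independent $x,\xi\sim\gamma$, homogeneity gives $\mathbb E[(\mathbf 1_\Omega\dot f^2)(x+r\xi)]=(1+r^2)\|\dot f\|^2$. By (10), some crossing point $x$ satisfies
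$$\mathbb E_\xi\big[(\mathbf 1_\Omega\dot f^2)(x+r\xi)\big]\le n^{b+50}\|\dot f\|^2.\tag{12}$$
For $|\xi|\le n$, (P4) shows that the gates outside $U$ are the same at $x+r\xi$ as at $x$. Only neurons of $U$ can then be flipped, so $x+r\xi\in\Omega$.

We claim that every gate pattern on $U$ occurs among these $\xi$ with probability at least $n^{-5}$. Comparing the network with the linear network whose gates are fixed at $D(x)$ gives
$$\Psi(Z_U(x+r\xi))=Z_U(x)+r\nabla Z_U(x)\,\xi,\qquad\Psi(Z)_u=Z_u-\sum_{u'}\sigma_{u'u}\big((Z_{u'})_+-D_{u'}(x)Z_{u'}\big).$$
The sum runs over $u'\in U$ in earlier layers than $u$. Here $\sigma_{u'u}$ is the total weight of the paths from $u'$ to $u$ whose interior is active at $x$, so $|\sigma_{u'u}|\le n$.

The map $\Psi$ is triangular, bijective and volume-preserving. It sends each orthant of the cube $[-r/n,r/n]^U$ into $[-4r,4r]^U$. On the latter cube, $Z_U(x)+r\nabla Z_U(x)\xi$ has density at least $cr^{-|U|}$ by (P5). Each pattern thus has probability at least $cn^{-4}-\Pr[|\xi|>n]\ge n^{-5}$, as claimed.

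On the event of a pattern $D$, we have $\dot f(x+r\xi)=\Gamma(D)\cdot(x+r\xi)$. The right side is Gaussian with standard deviation $r|\Gamma(D)|$. Its absolute value is below $\frac12n^{-5}r|\Gamma(D)|$ with probability at most $\frac12n^{-5}$. So (12) shows that $\Gamma(D)$ is small for every $D$ that agrees with $D(x)$ outside $U$. Since $\Gamma$ is multilinear in $(D_u)_{u\in U}$, **all its coefficients in these variables are small.**

We use this as follows. Take a node $a$ in layer $\ell-1$, a set $I$ of one or two neurons in layer $\ell$, and a node $j$ in layer $\ell+1$. The inputs form layer 0 and the output forms layer $H+1$. Let $U$ consist of the hidden neurons in $\{a,j\}\cup I$. Splitting each path at $a$ and $j$, the coefficient of $D_aD_j$ in $\Gamma_p$ is
$$\frac{\partial z_a}{\partial x_p}(x)\;s_j(x)\sum_{k\in\text{layer }\ell}D_k\,w_{ak}w_{kj}\,(\nu+\lambda_{ak}+\lambda_{kj}).$$
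Here $\nu$ is the logarithmic derivative of the first two factors in the direction $\Theta$ with gates fixed. It does not depend on $k$ or on the gates of $U$.

If $a$ is an input, take $p=a$. If $a$ is an input or $j$ is the output, omit its gate and replace its factor by 1. Otherwise $|s_j(x)|\ge n^{-10}$, and by (P5) we can choose $p$ with $|\partial z_a/\partial x_p|\ge n^{-1/2}$. Using (P1), the following quantities are therefore small:
$$\nu+\lambda_{ai}+\lambda_{ij}\quad(i\in I),\qquad\qquad\sum_{k\notin I}D_k(x)\,w_{ak}w_{kj}\,(\nu+\lambda_{ak}+\lambda_{kj}).\tag{13}$$
In the sum, a frozen $k$ has $D_k(x)=1$ exactly when it is on.

**Step 5: Controlling the edges.** Choose a balanced neuron $o_\ell$ in each hidden layer, and let $o_0$ be the first input. Adding a number to $\lambda$ on the edges into a neuron, and subtracting it on the edges out, does not change $\Gamma$. Working layer by layer, we can thus arrange that $\lambda_{o_{\ell-1}j}=0$ for every hidden neuron $j$ of layer $\ell$. This normalization is linear in $\Theta$.

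Let $\lambda_*$ be the resulting value on the edge from $o_H$ to the output. Put $\lambda'_e=\lambda_e-\lambda_*$ on output edges and $\lambda'_e=\lambda_e$ elsewhere. Then (13) also holds for $\lambda'$, after changing $\nu$.

*Edges that are not expensive.* For such an edge $i\to j$ with $i\ne o_\ell$ in a hidden layer $\ell$, use (13) with $a=o_{\ell-1}$ and $I=\{i,o_\ell\}$. It shows that $\nu$ and $\nu+\lambda'_{ij}$ are small. For an input edge $p\to j$, take $U=\{j\}$. The coefficient of $D_j$ in $\Gamma_p$ is $w_{pj}s_j(x)(\nu+\lambda_{pj})$, with $\nu$ independent of $p$. Compare it with $p=o_0$. Thus $\lambda'_e$ is small on every edge that is not expensive. This includes all edges with a balanced, input or output endpoint.

*Expensive edges $k\to j$ with $k$ on.* Fix $j$, and let $\ell\ge2$ be the preceding layer. Use (13) with $I=\{o_\ell\}$ and any balanced $a$ in layer $\ell-1$. The first quantity shows that $\nu$ is small. Removing the terms already known to be small from the second leaves
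$$\sum_{k\text{ on},\ k\to j\text{ expensive}}w_{ak}\,(\lambda_{kj}w_{kj}).$$
This is small for at least $n/2$ choices of $a$. By (P2) and (P3), each $\lambda_{kj}w_{kj}$ in the sum is small.

*Expensive edges $k\to j$ with $k$ off and $j$ on.* Fix $k$, and let $\ell$ be the next layer. Use (13) with bottom node $k$, with $I=\{o_\ell\}$, and with a top node $j'$ that is balanced or is the output. In the same way,
$$\sum_{j\text{ on},\ k\to j\text{ expensive}}(\lambda_{kj}w_{kj})\,w_{jj'}$$
is small. If $\ell<H$, (P3) shows that each $\lambda_{kj}w_{kj}$ is small. If $\ell=H$, the edges are exceptional. We then retain only that this sum, which we call $m_k$, is small.

**Step 6: Conclusion.** By (5),
$$\dot f=\lambda_*f+\sum_{e\text{ not exceptional}}\lambda'_ew_eF_e+\sum_{k\text{ off, in layer }H-1}m_kh_k+\sum_{e\text{ exceptional}}\lambda_ew_eF^\#_e .\tag{14}$$
By Step 5 and (P1), the two middle sums are small at every unit vector. The last sum vanishes on $\Omega$. Taking norms shows that $\lambda_*\|f\|$ is small.

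The matrix $\mathbb E_\gamma[\mathbf 1_\Omega h_Hh_H^\top]$ has trace at least 1, so its top eigenvalue is at least $1/n$. It is independent of $v$. With high probability, $v$ has a component of size at least $1/n$ along a top eigenvector, and then $\|f\|\ge n^{-3/2}$. Hence $\lambda_*$ is small.

For exceptional $e$, the normalized quantity $\lambda_ew_e$ is linear in $\Theta$. Write it as $\langle\Theta,T_e\rangle$. Equation (14) now says that $\langle\Theta,F(x)-\sum_eF_e^\#(x)T_e\rangle$ is small at every unit $x$. Squaring proves **part (a)**. ∎

### A.3 Proof of Lemma 3

Implied constants depend on $m$. Let $p_i$ and $q_i$ be the densities of $\zeta_i+\Delta_i$ and $\zeta_i$, and put $I_i=\{t:|t-\Delta_i|\le1-2|\Delta_i|\}$. Both densities give mass $O(|\Delta_i|^{m+1})$ to the complement of $I_i$.

On $I_i$, with $w=1-|t-\Delta_i|$, we have $q_i\asymp w^m$ and $|p_i-q_i|=O(|\Delta_i|w^{m-1})$. Hence
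$$\int_{I_i}\frac{p_i^2}{q_i}=\int_{I_i}\frac{(p_i-q_i)^2}{q_i}+2\int_{I_i}p_i-\int_{I_i}q_i\le1+O(\Delta_i^2).$$
Let $\tilde p=\prod_ip_i\mathbf 1_{I_i}$ and $\bar q=\prod_iq_i$. The truncation loses mass $O(|\Delta|^{m+1})$, and
$$\int\frac{(\tilde p-\bar q)^2}{\bar q}\le\prod_i\big(1+O(\Delta_i^2)\big)-2\int\tilde p+1=O(|\Delta|^2).$$
By Cauchy–Schwarz, $\int_E\tilde p\le q+O(|\Delta|\sqrt q)$. Adding back the lost mass proves the lemma. ∎
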